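\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{asp}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Worst-Case Rate of Limited-Memory Subspace Minimization\\ with Sketched Gradients in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limited-memory subspace methods search the span of the last $w$ iterates and the last $w$ gradients. When gradients are too expensive, each is replaced by a Gaussian sketch made from $d$ directional derivatives. We determine how much this memory helps. Let $f$ be smooth and strongly convex on $\R^n$ with condition number $\kappa$, and put $\theta=1+(n-1)/d$. With exact minimization over the subspace,
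\[
O\!\left(\frac{\theta^2\kappa}{\min\{w+\theta,\ \theta\sqrt\kappa\}}\,\log\frac1\varepsilon\right)
\]
iterations reduce the expected error by a factor $\varepsilon$. Our main result is a matching lower bound for every $w\ge3$ and every $\kappa$ above an absolute constant, as $n\to\infty$ with $\theta,w,\kappa,\varepsilon$ fixed. It includes exact gradients and also holds for subspace Newton steps with an Armijo search. In this limit, memory gains only a constant factor until $wd$ exceeds $n$, and the accelerated rate requires $w$ of order $\theta\sqrt\kappa$. For $n\ge220d^2w^{3/2}$ we prove, without a limit, that halving the expected error takes order $\theta\kappa$ iterations already on a quadratic with two distinct eigenvalues. Finally, exact minimization over logarithmically many aggregated vectors attains the accelerated rate without knowledge of the problem constants.
\end{abstract}

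\section{Introduction}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $n$ is too large for an $n\times n$ matrix to be stored. A subspace method replaces \eqref{problem} at iteration $k$ by
\begin{equation}\label{subproblem}
\min_{s\in\cS_k}f(x_k+s),
\end{equation}
with $\cS_k$ of small dimension. Such a method is specified by (a) the construction of $\cS_k$ and (b) a solver for \eqref{subproblem}. This paper concerns (a): we ask what rate a given construction yields when \eqref{subproblem} is solved exactly.

\paragraph{Existing works}
The usual choice is to build $\cS_k$ from recent history \cite{MC,CL,LWL}. If all past gradients are kept, subspace minimization has the optimal complexity $O(\sqrt\kappa\log(1/\varepsilon))$ \cite{NY,WLL}. The limited-memory method of \cite{LWL} keeps a window of recent iterates and gradients and takes a Newton step in their span. Its guarantees are not accelerated, although on quadratics, minimizing over the gradient and the previous step alone gives the conjugate gradient method.

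Miyaishi, Nozawa, Poirion and Takeda \cite{MNPT} remove the need for full gradients. They fill the window with sketches $Q_kQ_k^\top\nabla f(x_k)$, where $Q_k$ is an $n\times d$ Gaussian matrix, and take a quasi-Newton step. For a window of length $w$, their analysis gives a complexity of order $w(n/d)^2\kappa\log(1/\varepsilon)$. It uses only the newest sketch to guarantee progress, so the rest of the window gives no benefit in the bound. In their experiments, short windows are the most efficient.

\paragraph{Motivation}
The window is the only source of curvature information in these methods. Does it improve the worst-case rate, and how long must it be?

A lower bound cannot follow from the shape of the subspace alone. Accelerated random search \cite{NS} can be written as $x_{k+1}=x_k-\eta u_k+v_k$, $v_{k+1}=\rho v_k-hu_k$, where $u_k$ is the gradient estimate. Its steps therefore lie in a window of length two. More generally, the stored iterates and sketches together encode combinations of arbitrarily old sketches. One has to show that minimizing over the window leaves no useful combination there.

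\paragraph{Contribution}
Put $\theta=1+(n-1)/d$, with $\theta=1$ for exact gradients, and
\begin{equation}\label{rate}
\cN(\theta,w,\kappa)=\frac{\theta^2\kappa}{\min\{w+\theta,\ \theta\sqrt\kappa\}}.
\end{equation}

(1) Exact minimization over the window needs $O(\cN\log(1/\varepsilon))$ iterations, for all $n,d,w$ (Theorem~\ref{thm:upper}). This is tight up to an absolute constant for $w\ge3$ and $\kappa\ge\kappa_0$, as $n\to\infty$ with $\theta,w,\kappa,\varepsilon$ fixed (Theorem~\ref{thm:lower}). The lower bound is our main result, and it also applies to subspace Newton steps. For exact gradients it shows that a window of fixed length $w\ge3$ is not accelerated.

(2) For small sketches and windows, namely $n\ge220d^2w^{3/2}$, halving the expected error takes $\Omega(\theta\kappa)$ iterations on a quadratic with two distinct eigenvalues (Theorem~\ref{thm:quad}). This bound is nonasymptotic and includes $d=1$ and $w=2$.

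(3) The obstruction lies in which vectors are stored. Exact minimization over $O(\log k)$ aggregates of the same iterates and sketches needs only $O(\theta\sqrt\kappa\log(1/\varepsilon))$ iterations and uses neither $L$ nor $\mu$ (Theorem~\ref{thm:dyadic}).

\section{Related Work}

\subsection{Subspace Minimization with Exact Gradients}
Searching over the gradient and previous steps goes back to \cite{MC,CL}. Nemirovski showed that acceleration follows if the subspace contains the displacement from the starting point and a weighted sum of all past gradients; see \cite{Nem,NY,NZ}, and \cite{DT} for exact worst-case rates. Our upper bounds adapt his argument to random directions. Sums of unit gradients are also used in \cite{RM}. Kuruzov, Dorofeev and Gasnikov \cite{KDG} obtain acceleration without knowing $\mu$, using exact gradients and two aggregates with forgetting. Our dyadic construction uses the idea of running several restart schedules at once \cite{RG}.

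\subsection{Random Subspace Gradient Methods}
Without memory, random subspace descent needs $O(\theta\kappa\log(1/\varepsilon))$ iterations \cite{SMG,KBDT}. With momentum tuned to $L$ and $\mu$, the factor $\kappa$ improves to $\sqrt\kappa$ \cite{NS,OPT}. These methods use prescribed momentum coefficients, and their analyses do not cover the coefficients produced by \eqref{subproblem}.

\subsection{Lower Bounds for Particular Methods}
Knyazev and Lashuk \cite{KL} show that flexible conjugate gradients can be as slow as steepest descent when an adversary chooses the preconditioner at each step. In our setting the perturbations are random and $f$ is fixed before they are drawn. Computer-assisted worst cases for nonlinear conjugate gradient methods are given in \cite{DFST}.

Goujaud, Taylor and Dieuleveut \cite{GTD} rule out acceleration of the heavy-ball method by designing cycles and applying the interpolation theorem of \cite{THG}. We also design a trajectory and then interpolate it. Here the trajectory must in addition satisfy the optimality conditions of \eqref{subproblem} and be reproduced under random sketches. To our knowledge, the dependence on $w$ in \eqref{rate} was not known even for exact gradients.

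\section{Methods}

\begin{table}[t]
\caption{Iterations per constant-factor reduction of the error, with exact subspace minimization. The entries are upper bounds up to constants. The first three are tight in the setting of Theorem~\ref{thm:lower}.}
\centering
\begin{tabular}{lcc}
\toprule
Subspace & Stored vectors & Iterations\\
\midrule
Window, $w\le\theta$ & $2w$ & $\theta\kappa$\\
Window, $\theta\le w\le\theta\sqrt\kappa$ & $2w$ & $\theta^2\kappa/w$\\
Window, $w\ge\theta\sqrt\kappa$ & $2w$ & $\theta\sqrt\kappa$\\
Dyadic aggregates & $O(\log k)$ & $\theta\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sketched Gradient}
Write $g_k=\nabla f(x_k)$ and $\hat g_k=g_k/\|g_k\|$. Let $Q_k\in\R^{n\times d}$ have independent $N(0,1)$ entries, drawn afresh at each iteration, and set
\begin{equation}\label{sketch}
u_k=\frac{Q_kQ_k^\top g_k}{\sqrt d\,\|Q_k^\top g_k\|}.
\end{equation}
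This takes $d$ directional derivatives. The value $d=\infty$ stands for exact gradients, that is, $u_k=\hat g_k$ and $\theta=1$. If $g_k=0$ we put $u_k=\hat g_k=0$.

\subsection{Construction of the Subspace}
Let $w\in\{1,2,\dots\}\cup\{\infty\}$ and $I_k=\{i\ge0: k-w<i\le k\}$. The \emph{window} is one of
\begin{equation}\label{window}
\cS_k=\spn\{x_i,u_i: i\in I_k\},\qquad
\cS_k=\spn\{x_i-x_k,u_i: i\in I_k\}.
\end{equation}
Once the window is full, the first is the range of the matrix $P_k$ of \cite{MNPT}, which has $m=2w$ columns. The second omits the direction $x_k$ and is translation invariant. Our results on windows hold for both.

For the \emph{dyadic subspace}, let $t_j=2^j\lfloor k/2^j\rfloor$ and
\begin{equation}\label{dyadic}
\cS_k=\spn\Big\{x_k-x_{t_j},\ \sum_{i=t_j}^ku_i\ :\ 0\le j\le\lceil\log_2(k+1)\rceil\Big\}.
\end{equation}
Each scale $j$ stores one iterate and one running sum.

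\subsection{Algorithm}
\begin{algorithm}[ht]
\caption{Subspace Minimization with Sketched Gradients}\label{alg}
Input: $x_0$ and a rule for $\cS_k$, either \eqref{window} or \eqref{dyadic}.
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State Draw $Q_k$, compute $u_k$ by \eqref{sketch}, and form $\cS_k$.
\State $x_{k+1}\leftarrow\argmin\{f(x):x\in x_k+\cS_k\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $s_k=x_{k+1}-x_k$. The optimality condition in Algorithm~\ref{alg} is $g_{k+1}\perp\cS_k$. The \emph{Newton variant} instead minimizes the second-order Taylor model of $f$ at $x_k$ over $x_k+\cS_k$. It then backtracks from step size $1$, with an Armijo constant of at most $1/3$.

\section{Global Convergence Rate}
All proofs are in Appendix~\ref{app}. We work under the following assumption.

\begin{asp}\label{asp}
$f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, with $\kappa=L/\mu<\infty$.
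\end{asp}

Let $x^*$ be the minimizer and $\Delta_k=f(x_k)-f(x^*)$. Let $\Ex_k$ denote expectation given $Q_0,\dots,Q_{k-1}$. We begin with two lemmas.

\begin{lem}\label{lem:sketch}
Let $g_k\ne0$ and $d<\infty$. Given the past, $\sqrt d\,u_k=\chi\hat g_k+\xi^\perp$, where $\chi\ge0$, $\chi^2$ is chi-square with $d$ degrees of freedom, and $\xi^\perp$ is an independent standard Gaussian vector in $g_k^\perp$. For every $d\le\infty$,
\[
\Ex_ku_k=c_d\hat g_k\ \text{ with }c_d\ge\sqrt{2/\pi},\qquad
\Ex_k\|u_k\|^2=\theta,\qquad
\Ex_k\frac{\ip{\hat g_k}{u_k}^2}{\|u_k\|^2}=\frac1\theta .
\]
\end{lem}

\begin{lem}\label{lem:block}
Run Algorithm~\ref{alg} under Assumption~\ref{asp}. Let $1\le\ell\le\theta\sqrt\kappa$, and suppose that for $t\le k<t+\ell$ the gradient $g_k$ is orthogonal to $x_k-x_t$ and to $\sum_{i=t}^{k-1}u_i$. Then
\[
\Ex_t\Delta_{t+\ell}\le\Big(1-\frac{\ell^2}{10\,\theta^2\kappa}\Big)\Delta_t .
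\]
\end{lem}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asp}, for all $n,d,w,x_0$ and $k$, Algorithm~\ref{alg} with a window \eqref{window} satisfies
\[
\Ex\Delta_k\le2\exp\Big(-\frac{k}{20\,\cN(\theta,w,\kappa)}\Big)\Delta_0 .
\]
\end{theorem}

\begin{theorem}\label{thm:dyadic}
Under Assumption~\ref{asp}, for all $n,d,x_0$ and $k$, Algorithm~\ref{alg} with the dyadic subspace \eqref{dyadic} satisfies
\[
\Ex\Delta_k\le2\exp\Big(-\frac{k}{20\,\theta\sqrt\kappa}\Big)\Delta_0 .
\]
\end{theorem}

For $d\le n$, the sketches in Theorem~\ref{thm:dyadic} use $O(n\sqrt\kappa\log(1/\varepsilon))$ directional derivatives in total. This count excludes the solution of the subproblems, which have dimension $O(\log k)$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $C_*$ and $\kappa_0$ with the following property. Fix $\theta_*\in[1,\infty)$, $3\le w\le\infty$, $\kappa\ge\kappa_0$ and a horizon $N$. Let $d=d(n)$ be such that $\theta\to\theta_*$ as $n\to\infty$. Then for all large $n$ there are a nonrandom $C^\infty$ function on $\R^n$ satisfying Assumption~\ref{asp} and a nonrandom starting point such that, with probability tending to one, Algorithm~\ref{alg} with a window \eqref{window} satisfies
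\[
\Delta_k\ge\frac12\exp\Big(-\frac{C_*k}{\cN(\theta_*,w,\kappa)}\Big)\Delta_0\qquad(0\le k\le N).
\]
The same holds for the Newton variant.
\end{theorem}

The hard function is a translate of $F(z)+\frac12\|y\|^2$, with $z\in\R^{N+2}$. The large block $y$ receives the sketching noise. We first prescribe a linear momentum recursion that forgets a sketch after about $T\asymp\min\{w+\theta,\theta\sqrt\kappa\}$ steps. We then choose the Gram matrix of the gradients of $F$ so that this recursion satisfies the optimality conditions of every subproblem. The main work is to show that a convex $F$ with these gradients exists.

Theorem~\ref{thm:lower} needs $d\to\infty$. The next theorem treats small sketches by a different mechanism: the sketching noise erases what the window has learned.

\begin{theorem}\label{thm:quad}
Let $n\ge220\,d^2w^{3/2}$, $\kappa\ge1$ and $N\ge1$. There are a quadratic with Hessian eigenvalues $1/\kappa,1,\dots,1$ and a starting point such that Algorithm~\ref{alg} with a window \eqref{window} satisfies
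\[
\Ex\Delta_k\ge\Big(1-\frac{17\,d\,k}{n\kappa}\Big)\Delta_0\qquad(0\le k\le N).
\]
\end{theorem}

With exact gradients, the conjugate gradient method minimizes this quadratic in at most two steps.

\section{Conclusion}
In high dimension, for $w\ge3$ and $\kappa\ge\kappa_0$, formula \eqref{rate} is the worst-case complexity of exact minimization over a window. Its order improves only when the window holds more than $n$ directional derivatives in total. The gain is then linear in $w$, until the accelerated rate is reached. Dyadic aggregates reach that rate with logarithmically many vectors.

\paragraph{Limitation and future work}
The upper bounds assume that \eqref{subproblem} is solved exactly. The lower bounds cover exact minimization and Newton steps, but not the clipped BFGS step of \cite{MNPT}. Theorem~\ref{thm:lower} gives no explicit bound on the dimension and omits $w\le2$. For the first window in \eqref{window}, both lower bounds start far from the origin, and we do not know the worst case when $x_0=0$. The worst case over quadratics outside the range of Theorem~\ref{thm:quad} is also left open.

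\begin{thebibliography}{99}\small
\bibitem{BB} T. R. Benedict and G. W. Bordner. Synthesis of an optimal set of radar track-while-scan smoothing equations. \emph{IRE Trans. Automatic Control}, 7, 1962.
\bibitem{CL} E. E. Cragg and A. V. Levy. Study on a supermemory gradient method for the minimization of functions. \emph{J. Optim. Theory Appl.}, 4, 1969.
\bibitem{DFST} S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. \emph{Math. Program.}, 2024.
\bibitem{DT} Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.}, 184, 2020.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{KL} A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29, 2007.
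\bibitem{KBDT} D. Kozak, S. Becker, A. Doostan and L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. \emph{Comput. Optim. Appl.}, 79, 2021.
\bibitem{KDG} I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
\bibitem{LWL} C.-p. Lee, P.-W. Wang and C.-J. Lin. Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. \emph{Math. Program. Comput.}, 14, 2022.
\bibitem{MC} A. Miele and J. W. Cantrell. Study on a memory gradient method for the minimization of functions. \emph{J. Optim. Theory Appl.}, 3, 1969.
\bibitem{MNPT} T. Miyaishi, R. Nozawa, P.-L. Poirion and A. Takeda. Subspace quasi-Newton method with gradient approximation. arXiv:2406.01965, 2024.
\bibitem{NZ} G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report CCIT 559, Technion, 2005.
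\bibitem{Nem} A. Nemirovski. Orth-method for smooth convex optimization (in Russian). \emph{Izv. Akad. Nauk SSSR, Tekhn. Kibernetika}, 2, 1982.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
\bibitem{OPT} G. Omiya, P.-L. Poirion and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
\bibitem{RG} J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{RM} P. Richt\'arik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
\bibitem{SMG} S. U. Stich, C. L. M\"uller and B. G\"artner. Optimization of convex functions with random pursuit. \emph{SIAM J. Optim.}, 23, 2013.
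\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem{WLL} P.-W. Wang, C.-p. Lee and C.-J. Lin. The common-directions method for regularized empirical risk minimization. \emph{J. Mach. Learn. Res.}, 20, 2019.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The vector $b=Q_k^\top\hat g_k$ is standard Gaussian and independent of $(I-\hat g_k\hat g_k^\top)Q_k$. Since $\sqrt d\,u_k=Q_kb/\|b\|$, the representation holds with $\chi=\|b\|$. We have $\Ex\|b\|\ge\Ex\|b\|_1/\sqrt d=\sqrt{2d/\pi}$ and $\Ex(\chi^2+\|\xi^\perp\|^2)=d+n-1$. The ratio $\chi^2/(\chi^2+\|\xi^\perp\|^2)$ has a beta distribution with mean $1/\theta$. The case $d=\infty$ is immediate.
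\end{proof}

Since $u_k\in\cS_k$, smoothness and Lemma~\ref{lem:sketch} give
\begin{equation}\label{descent}
\Delta_k-\Ex_k\Delta_{k+1}\ge\frac{\|g_k\|^2}{2L\theta}\ge\frac{\Delta_k}{\theta\kappa}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Assume $\Delta_t>0$ and put $q=\Ex_t\Delta_{t+\ell}/\Delta_t$. Sums run over $t\le k<t+\ell$, and $0/0=0$. The second orthogonality relation cancels the cross terms in $\Ex_t\|\sum u_k\|^2$, which is therefore at most $\ell\theta$. The first relation and convexity give $\ip{\hat g_k}{x_t-x^*}\ge\Delta_k/\|g_k\|$. Hence
\[
\sqrt{2/\pi}\,\sum\Ex_t\frac{\Delta_k}{\|g_k\|}\le\Ex_t\Big\langle\sum u_k,\,x_t-x^*\Big\rangle\le\sqrt{\ell\theta}\,\sqrt{2\Delta_t/\mu}.
\]
By \eqref{descent}, $\sum\Ex_t\|g_k\|^2\le2L\theta(1-q)\Delta_t$. Monotonicity gives $\Delta_k^{2/3}\ge\Delta_{t+\ell}\Delta_t^{-1/3}$, so by H\"older's inequality
\[
\ell^3q^3\Delta_t^2\le\Big(\sum\Ex_t\Delta_k^{2/3}\Big)^3
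\le\Big(\sum\Ex_t\frac{\Delta_k}{\|g_k\|}\Big)^2\sum\Ex_t\|g_k\|^2
\le2\pi\ell\theta^2\kappa(1-q)\Delta_t^2 .
\]
If $q\ge0.9$, this gives $1-q\ge\ell^2/(10\theta^2\kappa)$. If $q<0.9$, the same bound follows from $\ell\le\theta\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and \ref{thm:dyadic}]
If Lemma~\ref{lem:block} applies at $t=0,\ell,2\ell,\dots$, then
\[
\Ex\Delta_k\le e^{1/10}\exp\big(-k\ell/(10\theta^2\kappa)\big)\Delta_0 .
\]
For a window it applies with $\ell=\min\{w,\lfloor\theta\sqrt\kappa\rfloor\}$, because $g_k\perp\cS_{k-1}$ and $s_{k-1}\in\cS_{k-1}$. If $w>\theta$, this $\ell$ is at least half the denominator in \eqref{rate}. If $w\le\theta$, then $\cN\ge\theta\kappa/2$ and \eqref{descent} suffices. For the dyadic subspace, take $\ell$ to be the largest power of two not exceeding $\theta\sqrt\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

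In this subsection we write $\theta$ for $\theta_*$ and put
\[
\beta=1/\theta,\qquad\sigma=\sqrt{1-\beta},\qquad D_0=\frac{\beta^2}{2-\beta}\in[\beta^2/2,\ \beta^2].
\]
We use five absolute constants, chosen in this order: a large integer $R$, a small $c_0\le1/4$, a large $A$, a large $C_0$, and a small $c_1\le1$. The letters $c,C$ and the symbol $O(\cdot)$ denote absolute constants that may depend on $R$ but not on the other four.

The construction has two parameters, an integer $T\ge C_0\theta$ and a rate $0<\delta\le c_0/T$. They lie in one of two regimes:
\[
\text{(I)}\quad T\ge2w,\qquad\qquad\text{(II)}\quad\delta T=c_0 .
\]
They are fixed in terms of $\kappa$ at the end. Set $a=e^{-\delta}$, $\rho=e^{-1/T}$ and $\epsilon=A\theta/T$. Then $\epsilon\le A/C_0$ is as small as we wish, and $\delta\le1/T\le\epsilon\beta$.

\subsubsection*{Step 1. The momentum recursion}
For $i\in\mathbb Z$ let $\phi_i=(1+Ai/T)\rho^i$. Define $K:\mathbb Z\to\R$ by
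\[
K(0)=\beta,\qquad K(i+1)-K(i)=D\phi_i,\qquad
D=\frac{\beta(a^2-\sigma^2)}{\sigma^2+a^2\phi_{-1}}=D_0(1+O(\epsilon)).
\]
For $\ell\ge1$, $K(\ell)$ will be the weight that an iterate gives to a sketch of age $\ell$. The corresponding weights in a step are $h_0=\beta+D$ and $h_i=D\phi_i$ for $i\ge1$. Put $K_\infty=\sum_{i\ge0}h_i$. Directly from the definition,
\begin{equation}\label{elem}
\phi_i\ge1\ \ (0\le i\le T),\qquad K(T)-\beta\ge\frac{ADT}6,\qquad
\sum_{i\ge0}i\,h_i\,e^{i/(2T)}\le CTK_\infty .
\end{equation}
Let $\tilde K(\ell)=a^{-\ell}K(\ell)$ and $b_\ell=\tilde K(\ell+1)-\tilde K(\ell)$. The value of $D$ was chosen so that
\begin{equation}\label{tune}
\tilde K(-1)=\sigma^2\tilde K(1),\qquad\text{equivalently}\qquad\sigma^2b_0+b_{-1}=\beta^2 .
\end{equation}
Define the rational functions
\[
H(\zeta)=1+\sum_{\ell\ge1}\tilde K(\ell)\zeta^\ell,\qquad W(\zeta)=\frac1{H(\zeta)}=\sum_{\ell\ge0}W_\ell\zeta^\ell,
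\]
and put $r_\ell=-\sigma^2W_\ell$ for $\ell\ge1$. Write $\nu=2-\zeta-1/\zeta$, which equals $4\sin^2(\omega/2)$ at $\zeta=e^{\mathrm i\omega}$. As $T\to\infty$, $\tilde K(\ell)$ tends to $\beta+D_0\ell$, which corresponds to the tracking filter of Benedict and Bordner \cite{BB}.

\begin{lem}\label{lem:filter}
$W$ is analytic on the closed unit disc, and:
\begin{enumerate}
\item[(i)] $1-\sigma^2|W|^2\ge c\,(1+\theta^2\nu)^{-2}$ on the unit circle;
\item[(ii)] $|r_\ell|\le\beta$ for all $\ell\ge1$;
\item[(iii)] $b_0=D_0+O(\epsilon\beta^3)$, and $r_\ell\ge\beta-D_0\ell-C\epsilon\beta^3\ell^2$ for $1\le\ell\le8\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
For $|\ell|\le8\theta+3$, the function $K$ and its first three differences are $O(\beta)$, $O(\beta^2)$, $O(\epsilon\beta^3)$ and $O(\epsilon\beta^4)$. Since $\delta\le\epsilon\beta$, the same bounds hold for $\tilde K$. Together with \eqref{tune} this gives
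\begin{equation}\label{nearbase}
b_0=D_0+O(\epsilon\beta^3),\qquad \tilde K(\ell)=\beta+D_0\ell+O(\epsilon\beta^3\ell^2)\quad(1\le\ell\le8\theta).
\end{equation}

(i) The sequence $\tilde K$ is a combination of $a^{-\ell}$, $(\rho/a)^\ell$ and $\ell(\rho/a)^\ell$. Hence
\[
H(\zeta)=\sigma^2+\sum_{\ell\ge0}\tilde K(\ell)\zeta^\ell=\frac{\Pi(\zeta)}{(1-\zeta/a)(1-\rho\zeta/a)^2},\qquad\deg\Pi\le3,
\]
and the expansion of $H$ at infinity is $\sigma^2-\sum_{\ell\ge1}\tilde K(-\ell)\zeta^{-\ell}$. By \eqref{tune}, $H(\zeta)H(1/\zeta)=\sigma^2+q_1\zeta^2+\cdots$ near $\zeta=0$, where
\begin{align*}
q_1&=\sigma^2\tilde K(2)-\tilde K(1)\tilde K(-1)-\tilde K(-2)\\
&=b_0b_{-1}-\beta(b_1-b_{-1})+(b_1-b_0-b_{-1}+b_{-2})=D_0^2+O(\epsilon\beta^4).
\end{align*}
The product is a rational function of $\nu$, so for some $q_0$,
\begin{equation}\label{spectral}
H(\zeta)H(1/\zeta)=\sigma^2+\frac{q_1\nu+q_0}{(\nu+\nu_1)(\nu+\nu_2)^2}.
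\end{equation}
Here $\nu_1=4\sinh^2(\delta/2)$ and $\nu_2=4\sinh^2((1/T-\delta)/2)\in[T^{-2}/4,\,2T^{-2}]$. Next,
\[
H(1)=1-\frac{\sum_ih_ia^{-i}}{1-a}\le1-\frac{K_\infty}\delta\le1-DT^2,
\]
and $DT^2\ge C_0^2/3$ is large. Evaluating \eqref{spectral} at $\nu=0$ gives $q_0/\nu_1\ge c\beta^4$. Thus $|H|^2\ge\sigma^2+c\beta^4/(\nu+\nu_2)^2$ on the circle. Since $\nu_2\le\beta^2$, (i) follows.

For analyticity, let $T$ increase through real values with $\delta T$ fixed. The estimates above remain valid, so $\Pi$ never vanishes on the circle and its number of zeros in the disc is constant. In the limit, $\Pi\to(1-\zeta)\Pi_0$ with
\[
\Pi_0(\zeta)=1-(2-\beta-D_0)\zeta+\sigma^2\zeta^2 .
\]
This polynomial has no zero in the closed disc, because $\sigma^2<1$ and $\Pi_0(\pm1)>0$. So for large $T$, $\Pi$ has at most one zero in the disc, which would be simple, real and near $1$. That is impossible, since $\Pi(0)=1$ and $H(1)<0$ implies $\Pi(1)>0$.

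(ii) On the circle, $\beta+2\sum_{\ell\ge1}r_\ell\cos\ell\omega=1+\sigma^2-2\sigma^2\operatorname{Re}W\ge(1-\sigma)^2$ by (i). The Fourier coefficients of a nonnegative function are bounded by its mean.

(iii) Let $W^0=(1-\zeta)^2/\Pi_0$ and $r^0_\ell$ be the quantities that correspond to the sequence $\beta+D_0\ell$, and put $r^0_0=\beta$. Then
\[
\sum_{\ell\ge0}r^0_\ell\zeta^\ell=1-\sigma^2W^0=\frac{\beta-(\beta-D_0)\zeta}{\Pi_0(\zeta)} .
\]
Let $\alpha_\ell=(r^0_\ell-r^0_{\ell+1})/D_0$ and $\alpha_{-1}=1$. One finds $\alpha_0=1$ and $\alpha_{\ell+1}=(2-\beta-D_0)\alpha_\ell-\sigma^2\alpha_{\ell-1}$ for $\ell\ge0$. Multiplying this recursion by $\alpha_{\ell+1}-\alpha_{\ell-1}$ shows that
\[
(1-\beta/2)(\alpha_\ell-\alpha_{\ell-1})^2+D_0\alpha_\ell\alpha_{\ell-1}
\]
is nonincreasing in $\ell$. It starts at $D_0$ and is at least $D_0(\alpha_\ell+\alpha_{\ell-1})^2/4$. So $\alpha_\ell+\alpha_{\ell-1}\le2$, and summing in pairs gives $r^0_\ell\ge\beta-D_0\ell$.

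Finally, $W-W^0=-W(H-1/W^0)W^0$. Up to degree $8\theta$, the nonconstant coefficients of $H$ and $1/W^0$ are $O(\beta)$. The absolute values of the coefficients of $W$ and $W^0$ up to that degree therefore sum to at most $(1+C\beta)^{8\theta}=O(1)$. Now use \eqref{nearbase}.
\end{proof}

\subsubsection*{Step 2. The Gram matrix}
From now on $H$ and $W$ also denote the lower triangular Toeplitz matrices, indexed by $0,1,2,\dots$, with these generating functions. Put $G=D/K_\infty$. By \eqref{elem}, $G\le6/(AT)\le\beta$.

\begin{lem}\label{lem:gram}
There is a symmetric matrix $E$, equal to $0$ in regime (II), such that:
\begin{enumerate}
\item[(i)] $|E_{ki}|\le G$, and $E_{ki}=0$ for $|k-i|\le T$;
\item[(ii)] in regime (I), $E_{ki}=G$ for $|k-i|\ge RT$;
\item[(iii)] $\sum_{0\le i<k}(k-i)^p\rho^{k-i}a^iE_{ki}=0$ for $p=0,1$ and all $k$;
\item[(iv)] the matrix $\Gamma=I+E-\sigma^2WW^\top$ satisfies, for every finitely supported $\alpha$,
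\[
\alpha^\top\Gamma\alpha\ge c\int_{-\pi}^\pi\Big|\sum_k\alpha_ke^{\mathrm ik\omega}\Big|^2\frac{d\omega}{(1+\theta^2\nu)^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Lemma~\ref{lem:filter}(i) and Parseval's identity give (iv) for $E=0$, since restricting the indices to $k\ge0$ can only decrease $\|W^\top\alpha\|$. This settles regime (II).

In regime (I), fix nonzero smooth functions $\psi_1,\psi_2:\R\to[0,1]$, supported in $(1,2)$ and $(2,3)$ respectively. Let $\psi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,R-1]$ and to $1$ on $[R,\infty)$, with $R\ge4$. For all integers $k\ge i$, possibly negative, set
\[
E_{ki}=E_{ik}=G\,\big(\psi_0+\lambda_1(k)\psi_1+\lambda_2(k)\psi_2\big)\big((k-i)/T\big).
\]
With $\varpi_p(t)=t^pe^{-(1-\delta T)t}$, the coefficients are defined by
\[
\sum_{j=1}^2\lambda_j(k)\,\frac1T\sum_{\ell\ge1}(\varpi_p\psi_j)(\ell/T)=-\frac1T\sum_{1\le\ell\le k}(\varpi_p\psi_0)(\ell/T),\qquad p=0,1 .
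\]
The entries of this $2\times2$ system are Riemann sums. The matrix of the corresponding integrals is nonsingular, uniformly for $\delta T\in[0,1/4]$, because the measures $\varpi_0\psi_j\,dt$ have different means. Its inverse is therefore bounded for $T\ge C_0$, independently of $R$. The right side tends to $0$ uniformly as $R\to\infty$. We fix $R$ so that $|\lambda_j(k)|\le1$.

Properties (i) and (ii) follow. So does (iii), because $\lambda_j(k)=0$ for $k\le3T$.

For (iv), let $Z_{ki}=G-E_{ki}$. This kernel vanishes for $|k-i|\ge RT$. The first difference of $\lambda_j$ is $1/T$ times a smooth function of $k/T$ with bounded derivatives. Hence the mixed differences of $Z$ of order $p\le4$ are $O(G/T^p)$. Let $J$ be the tridiagonal operator on $\ell^2(\mathbb Z)$ with symbol $1+\theta^2\nu$. Since $T\ge\theta$, the kernel $JZJ$ has entries $O(G)$ and bandwidth $O(T)$. Its norm is thus $O(GT)=O(1/A)$. As the constant kernel $G$ is positive semidefinite, $\alpha^\top E\alpha\ge-(C/A)\|J^{-1}\alpha\|^2$. For large $A$, this is absorbed by the bound for $E=0$.
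\end{proof}

\subsubsection*{Step 3. The interpolation inequalities}
Choose vectors $\gamma_k$ in a Hilbert space with $\ip{\gamma_j}{\gamma_k}=a^{j+k}\Gamma_{jk}$, and define
\[
z_k=-\sum_{i<k}K(k-i)\gamma_i,\qquad F_k=\Phi a^{2k}+\tfrac12\|\gamma_k\|^2,\qquad\Phi=\frac D{2(1-a)}\ge\frac D{2\delta}.
\]

\begin{lem}\label{lem:ineq}
If $\mu\le c_1\delta\theta^2/T$, then for all $j,k$,
\begin{equation}\label{main}
F_j-F_k-\ip{\gamma_k}{z_j-z_k}\ge\tfrac14\|\gamma_j-\gamma_k\|^2+\mu\|z_j-z_k\|^2+\tfrac14\Phi\,(a^j-a^k)^2 .
\end{equation}
The sequence $z_k$ converges, and \eqref{main} extends to the index $\infty$ with $\gamma_\infty=0$ and $F_\infty=a^\infty=0$.
\end{lem}

\begin{proof}
We have $\ip{z_j-\gamma_j}{\gamma_k}=-a^{j+k}(H\Gamma)_{jk}$ and $H\Gamma=H-\sigma^2W^\top+HE$. The $(j,k)$ entry of $H-\sigma^2W^\top$ is $\tilde K(j-k)$ for $j\ge k$ and $r_{k-j}$ for $j<k$. Put $X_j=\sum_{i<j}K(j-i)a^iE_{ik}$. The left side of \eqref{main} then equals
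\[
\tfrac12\|\gamma_j-\gamma_k\|^2+\Phi(a^j-a^k)^2+a^kY,
\]
where, with $\ell=|j-k|$,
\[
Y=a^jE_{jk}+X_j-X_k+
\begin{cases}
a^k\big(K(\ell)-\beta-D\sum_{t=0}^{\ell-1}a^t\big),&j>k,\\[2pt]
a^jr_\ell-a^k\beta+D\sum_{l=j}^{k-1}a^l,&j<k.
\end{cases}
\]
We claim that
\begin{equation}\label{claim}
a^kY\ge-\tfrac14\|\gamma_j-\gamma_k\|^2-\tfrac12\Phi(a^j-a^k)^2 .
\end{equation}

\emph{Case $j>k$.} As a function of $t$, $K(\ell+t)-K(t)$ is a combination of $\rho^t$ and $t\rho^t$. By Lemma~\ref{lem:gram}(iii) the terms with $i<k$ cancel in $X_j-X_k$, which leaves
\[
X_j-X_k=a^k\sum_{t=1}^{\ell-1}K(\ell-t)a^tE_{k+t,k}.
\]
If $\ell\le T$, all terms involving $E$ vanish, and $\phi_i\ge1$ gives $Y\ge0$. If $\ell>T$, then $K(\ell)-\beta\ge ADT/6$. In regime (II) we have $D\sum_ta^t\le2DT/c_0$, so $Y\ge0$ for large $A$. In regime (I), Lemma~\ref{lem:gram}(i),(ii), the identity $GK_\infty=D$ and \eqref{elem} give
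\[
\frac{X_j-X_k}{a^k}\ge D\sum_{t=0}^{\ell-1}a^t-2RDT-G\sum_{t\ge1}\big(K_\infty-K(t)\big)\ge D\sum_{t=0}^{\ell-1}a^t-CDT .
\]
Since $G\le DT$, again $Y\ge0$ for large $A$.

\emph{Case $j<k$ and $\ell\le T$.} We have $X_{l+1}-X_l=\sum_{i\le l}h_{l-i}a^iE_{ik}$. For $k-T\le l<k$, every nonzero term has $i<l$, so $h_{l-i}=D\phi_{l-i}$ and the sum vanishes by Lemma~\ref{lem:gram}(iii). Using $ab_0=\beta(1-a)+D$, we obtain
\[
Y=a^j\Big(r_\ell-\beta+b_0\sum_{t=1}^\ell a^t\Big).
\]
If $\ell>8\theta$, then $Y\ge0$, because $r_\ell\ge-\beta$ and $b_0a^t\ge\beta^2/4$. If $\ell\le8\theta$, Lemma~\ref{lem:filter}(iii) gives $Y\ge-C\epsilon\beta^3\ell^2a^j$. On the other hand, restricting the integral in Lemma~\ref{lem:gram}(iv) to $|\omega|\le\beta/8$ gives $\|\gamma_j-\gamma_k\|^2\ge c\,a^{j+k}\beta^3\ell^2$. So \eqref{claim} holds for small $\epsilon$.

\emph{Case $j<k$ and $\ell>T$.} The last $T$ increments of $X$ vanish as before. By \eqref{elem}, the others satisfy
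\[
X_{l+1}-X_l\le Ga^l\sum_ih_ia^{-i}\le Da^l(1+C\delta T).
\]
Now use $\delta\sum_{l=j}^{k-1}a^l\le2(a^j-a^k)$, together with $|r_\ell|\le\beta$ and $G\le\beta\le DT/6$. This gives
\[
Y\ge\tfrac12DTa^k-C'DT(a^j-a^k)
\]
for an absolute constant $C'$. Hence $a^kY\ge-\frac12C'^2DT(a^j-a^k)^2$. Since $\Phi\ge DT/(2c_0)$, \eqref{claim} follows once $c_0\le1/(2C'^2)$.

It remains to bound $z_{l+1}-z_l=-\sum_ih_i\gamma_{l-i}$. For the term $i=0$ use $\Gamma_{ll}\le\beta$, and for the others use $\Gamma\preceq I+E$. Then
\[
\frac{\|z_{l+1}-z_l\|^2}{a^{2l}}\le C\beta^3+2\sum_{i\ge1}(h_ia^{-i})^2+2G\Big(\sum_{i\ge1}h_ia^{-i}\Big)^2\le CA^2\beta^4T .
\]
So $\|z_j-z_k\|^2\le CA^2\beta^4T\delta^{-2}(a^j-a^k)^2$. This proves convergence. For small $c_1$ it also gives $\mu\|z_j-z_k\|^2\le\frac14\Phi(a^j-a^k)^2$, which with \eqref{claim} proves \eqref{main}.
\end{proof}

\subsubsection*{Step 4. The reference trajectory}
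Keep only the indices $0,\dots,N$ and $\infty$. The vectors $\gamma_k,z_k$ then lie in $\R^{N+2}$. Take $L=5$ and $\mu\le1$ as in Lemma~\ref{lem:ineq}. For $j\ne k$, \eqref{main} implies the following inequality strictly:
\begin{equation}\label{interp}
F_j-F_k-\ip{\gamma_k}{z_j-z_k}\ge\frac\mu2\|z_j-z_k\|^2+\frac{\|\gamma_j-\gamma_k-\mu(z_j-z_k)\|^2}{2(L-\mu)} .
\end{equation}

We have $\sum_ih_i\zeta^i=U(\zeta)/(1-\rho\zeta)^2$, where $U$ has degree exactly $2$ and $U(1/\rho)=DA/T\ne0$. In regime (I) with $w>3$, add a small nonzero multiple of $\zeta^{w-1}$ to $U$. Recompute $h_i$, $K(\ell)=\sum_{i<\ell}h_i$, $H$, $W$, $\Gamma$, $\gamma_k$, $z_k$ and $F_k$ for indices up to $N$, and leave $E$, $\Phi$ and the data at $\infty$ unchanged. The finite section of $\Gamma$ is positive definite, so the $\gamma_k$ can be chosen to vary continuously, and \eqref{interp} stays strict. Thus in regime (I) we may assume that $\deg U=w-1$ and $U(1/\rho)\ne0$. For $i\ge w$, $h_i$ is still a fixed combination of $\rho^i$ and $i\rho^i$.

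Let $\xi_0,\dots,\xi_N$ be orthonormal vectors orthogonal to $\R^{N+2}$, and define
\begin{equation}\label{ref}
\bar u_k=\gamma_k+\sigma a^k\sum_{i\le k}W_{k-i}\xi_i,\qquad
\bar x_k=-\sum_{i<k}K(k-i)\bar u_i=:z_k+y_k,\qquad \bar g_k=\gamma_k+y_k .
\end{equation}
From $HW=I$ we get $\bar u_k=\bar g_k+\sigma a^k\xi_k$. From the definition of $\Gamma$, $\ip{\bar u_j}{\bar u_k}=a^{j+k}(I+E)_{jk}$, and the $\bar u_k$ are linearly independent. Since $\xi_k$ is orthogonal to $\bar g_k$ and to the earlier $\bar u_i$,
\begin{equation}\label{refprops}
\|\bar g_k\|^2=\beta a^{2k},\qquad
\bar u_k=\bar g_k+\sqrt{\theta-1}\,\|\bar g_k\|\,\xi_k,\qquad
\ip{\bar g_k}{\bar u_i}=a^{k+i}E_{ki}\quad(i<k).
\end{equation}
Let $\bar s_k=\bar x_{k+1}-\bar x_k=-\sum_ih_i\bar u_{k-i}$. Call the vectors $\bar u_i$ $(i\in I_k)$ and $\bar s_i$ $(i\in I_k,\ i<k)$ the \emph{generators} at time $k$. They have three properties.

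(P1) \emph{$\bar s_k$ is a combination of the generators.} Indeed $\bar s_k=2\rho\bar s_{k-1}-\rho^2\bar s_{k-2}-\sum_iU_i\bar u_{k-i}$, where terms with negative index are zero, and $w\ge3$.

(P2) \emph{In regime (II), or if $k<T$, $\bar g_{k+1}$ is orthogonal to $\bar u_0,\dots,\bar u_k$.} This follows from \eqref{refprops}.

(P3) \emph{In regime (I) with $k\ge T$, the generators are linearly independent and orthogonal to $\bar g_{k+1}$.} Orthogonality to the $\bar u_i$ follows from $w\le T$. For a generator $\bar s_l$, every nonzero term of $\sum_ih_{l-i}a^iE_{k+1,i}$ has $l-i>T-w\ge w$, so the sum vanishes by Lemma~\ref{lem:gram}(iii). A linear dependence would give polynomials $p_1,p_2$, not both zero, of degrees at most $w-1$ and $w-2$, with
\[
p_1(\zeta)(1-\rho\zeta)^2+\zeta p_2(\zeta)U(\zeta)\equiv0\pmod{\zeta^{k+1}} .
\]
The left side has degree at most $2w-2\le k$,, so it is the zero polynomial. Hence $p_2=(1-\rho\zeta)^2p_3$ and $p_1=-\zeta p_3U$. Since $\deg U=w-1$, this forces $p_3=0$, a contradiction.

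\subsubsection*{Step 5. The function}
We use the interpolation theorem of \cite{THG}. It says that data $(z_i,\gamma_i,F_i)$ satisfying \eqref{interp} for all pairs are points, gradients and values of an $L$-smooth, $\mu$-strongly convex function. We need it for a bounded infinite family, so we recall the construction. Put
\[
\eta_i=\gamma_i-\mu z_i,\qquad p_i=z_i-\frac{\eta_i}{L-\mu},\qquad
\tau_i=F_i-\frac\mu2\|z_i\|^2-\frac{\|\eta_i\|^2}{2(L-\mu)} .
\]
Then \eqref{interp} reads $\tau_j\ge\tau_k+\ip{\eta_k}{p_j-p_k}$, and the interpolant is
\[
F(z)=\frac\mu2\|z\|^2+\min_p\Big\{\sup_i\big(\tau_i+\ip{\eta_i}{p-p_i}\big)+\frac{L-\mu}2\|z-p\|^2\Big\}.
\]

To cover the Newton variant we also prescribe Hessians. For $k<N$ let
\[
B_k=\mu I+\frac{(\eta_{k+1}-\eta_k)(\eta_{k+1}-\eta_k)^\top}{\ip{\eta_{k+1}-\eta_k}{z_{k+1}-z_k}},
\]
and let $B_N=B_\infty=\mu I$. Adding the two strict inequalities \eqref{interp} for the pair $k,k+1$ shows that the denominator is positive and that $\mu I\preceq B_k\preceq LI$. Also $B_k(z_{k+1}-z_k)=\gamma_{k+1}-\gamma_k$.

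Enlarge the data by a small ball around each $z_k$, carrying the quadratic with value $F_k$, gradient $\gamma_k$ and Hessian $B_k$ at $z_k$. Inequality \eqref{interp} holds within each ball by the bounds on $B_k$, and between balls by strictness. Interpolate, and convolve with a smooth symmetric probability density of very small support. The resulting $F$ is $C^\infty$, $L$-smooth and $\mu$-strongly convex. It has gradient $\gamma_k$ and Hessian $B_k$ at $z_k$, its minimizer is $z_\infty$, and $F(z_k)$ is as close to $F_k$ as we wish.

Let $e$ be a unit vector in $\R^{n-N-2}$, and set
\[
f(z,y)=F(z)+\tfrac12\|y-ne\|^2,\qquad x_0=(0,ne).
\]
At $x_0+\bar x_k$ the gradient is $\bar g_k$. Up to the arbitrarily small error just mentioned, the optimality gap there is
\begin{equation}\label{gap}
\Phi a^{2k}+\tfrac12\|\bar g_k\|^2=(\Phi+\beta/2)\,a^{2k}.
\end{equation}

\subsubsection*{Step 6. The algorithm follows the reference trajectory}
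Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$. By Lemma~\ref{lem:sketch}, as long as $g_k$ is bounded, a positive multiple of $u_k$ equals
\begin{equation}\label{limit}
g_k+\sqrt{\theta-1}\,\|g_k\|\,\xi_k'+o(1),
\end{equation}
where the $\xi'_k\sim N(0,I/n)$ are independent. Project the $\xi'_k$ orthogonally to $\R^{N+2}$ and $e$, orthonormalize them, and use the results as the $\xi_k$ in \eqref{ref}. Then $\xi_k=\xi'_k+o(1)$.

We show by induction that $x_k=x_0+\bar x_k+o(1)$ for $k\le N$. Suppose this holds up to $k<N$. By \eqref{refprops} and \eqref{limit}, the rescaled sketches equal $\bar u_i+o(1)$ for $i\le k$. Also $x_k/\|x_k\|=e+o(1)$. By (P1) there is $x'\in x_k+\cS_k$ with $x'=x_0+\bar x_{k+1}+o(1)$, and so $\nabla f(x')=\bar g_{k+1}+o(1)$.

In the situation of (P2), $\cS_k$ lies in the span of $e$ and the rescaled sketches with indices $0,\dots,k$. In the situation of (P3), it lies in the span of $x_k/\|x_k\|$ and the actual counterparts of the generators. In both cases the Gram matrix of the spanning list converges to a nonsingular matrix, and its inner products with $\nabla f(x')$ are $o(1)$. Hence $\proj_{\cS_k}\nabla f(x')=o(1)$. Strong convexity gives $x_{k+1}=x'+o(1)$, which completes the induction.

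For the Newton variant, $B_k(z_{k+1}-z_k)=\gamma_{k+1}-\gamma_k$ shows that the Taylor model at $x_k$ also has gradient $\bar g_{k+1}+o(1)$ at $x'$. Its minimizer over $x_k+\cS_k$ is therefore $x'+o(1)$. By \eqref{refprops} and Lemma~\ref{lem:gram}(iii), $-\ip{\bar g_k}{\bar s_k}=\beta(\beta+D)a^{2k}$. By \eqref{gap}, the ratio of the actual decrease to this quantity is, up to an arbitrarily small error,
\[
\frac{(\Phi+\beta/2)(1-a^2)}{\beta(\beta+D)}=\frac12+O(\epsilon)>\frac13 .
\]
So the unit step is accepted with probability tending to one.

In both cases \eqref{gap} gives $\Delta_k\ge\frac12e^{-2\delta k}\Delta_0$ for all $k\le N$, with probability tending to one.

It remains to choose $T$ and $\delta$. Let $\mu=5/\kappa$, $T_1=\lceil C_0(w+\theta)\rceil$ and $T_2=\lfloor\theta\sqrt{c_0c_1\kappa/5}\rfloor$. Take $\kappa_0\ge5$ so large that $T_2\ge C_0\theta$. If $T_1\le T_2$, use regime (I) with $T=T_1$ and $\delta=5T/(c_1\theta^2\kappa)$. Otherwise use regime (II) with $T=T_2$ and $\delta=c_0/T$. Either way $\delta T\le c_0$, $\mu\le c_1\delta\theta^2/T$, and $\delta$ is at most an absolute constant times $1/\cN(\theta,w,\kappa)$. \qed

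\subsection{Proof of Theorem~\ref{thm:quad}}
The notation of the previous subsection is no longer in use. We first treat the translation-invariant window. We assume only $n\ge216d^2w^{3/2}$ and prove the bound with $16$ in place of $17$.

Let $\mu=1/\kappa$, $A=\operatorname{diag}(\mu,1,\dots,1)$, $f(x)=\frac12x^\top Ax$ and $x_0=e_1/\sqrt\mu$. Put
\[
q_k=A^{1/2}x_k,\qquad v_k=\sqrt d\,A^{1/2}u_k,\qquad h_k=A^{1/2}\hat g_k .
\]
Then $\Delta_k/\Delta_0=\|q_k\|^2$, $\|h_k\|\le1$ and $h_k\in\spn\{e_1,q_k\}$. By Lemma~\ref{lem:sketch}, $v_k$ is $\chi h_k$ plus an independent centered Gaussian vector with covariance $A-h_kh_k^\top$. Thus, for $p$ determined by the past,
\begin{equation}\label{second}
\Ex_k\ip p{v_k}^2=(d-1)\ip p{h_k}^2+p^\top Ap\le d\,p^\top Ap .
\end{equation}
Moreover, the projection of $v_k$ on a subspace orthogonal to $e_1$ and $q_k$ is standard Gaussian and independent of the rest of $v_k$.

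Let $M_k=\spn\{v_i,\ q_{i+1}-q_i: i\in I_k,\ i<k\}$. We have $q_k\perp M_k$, so
\begin{equation}\label{update}
q_{k+1}=q_k-\ip{q_k}{p_k}\,p_k,
\end{equation}
where $p_k$ is the unit vector along $v_k-\proj_{M_k}v_k$. Almost surely all $q_k$ and all steps are nonzero. Define
\[
\rho_k=\|\proj_{M_k}e_1\|^2,\qquad\iota_k=\ip{e_1}{p_k}^2 .
\]
Since $M_{k+1}\subseteq M_k\oplus\R p_k$, we have $\rho_{k+1}\le\rho_k+\iota_k$.

For $p=e_1-\proj_{M_k}e_1$ we have $p^\top Ap\le\mu+\rho_k$ and $\iota_k=\ip p{v_k}^2/\|v_k-\proj_{M_k}v_k\|^2$. The denominator is at least the squared norm of the projection of $v_k$ on $(M_k+\spn\{e_1,q_k\})^\perp$. This is a chi-square variable with at least $n-2w$ degrees of freedom, independent of the numerator. So \eqref{second} gives
\begin{equation}\label{gain}
\Ex_k\iota_k\le\alpha(\mu+\rho_k),\qquad\alpha=2d/n .
\end{equation}

\begin{lem}\label{lem:forget}
Let $\ell=w-1\ge1$ and $t\ge2\ell$. Then
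\[
\Ex_t\rho_{t+\ell}\le\Big(1-\frac1{27d\sqrt w}\Big)\rho_t+\Ex_t\sum_{j=t}^{t+\ell-1}\iota_j .
\]
\end{lem}

\begin{proof}
For $0\le j-s\le\ell$ let $N_{s,j}=\spn\{v_i,p_i:s\le i<j\}\subseteq M_j$. We claim that almost surely $\dim N_{s,j}=\min\{2(j-s),j\}$. The space $N_{s,j+1}$ is obtained from $N_{s,j}$ by adding $p_j$ and the projection of $v_j$ on $M_j\ominus N_{s,j}$. Since $v_j$ has a conditional density, that projection is nonzero unless $M_j=N_{s,j}$. The claim follows by induction on $j$.

Assume $\rho_t>0$, as otherwise the lemma follows from $\rho_{j+1}\le\rho_j+\iota_j$. For $t\le j\le t+\ell$ put
\[
\lambda_j=\rho_t+\sum_{i=t}^{j-1}\iota_i-\|\proj_{N_{t,j}}e_1\|^2 .
\]
Then $\lambda_t=\rho_t$. Since $N_{t,t+\ell}=M_{t+\ell}$, we must show $\Ex_t\lambda_{t+\ell}\ge\rho_t/(27d\sqrt w)$.

Fix $j<t+\ell$. The space $V=M_j\ominus N_{t,j}$ has dimension $2r$, where $r=t+\ell-j$. Let $\nu=\|\proj_Ve_1\|^2$. From $\rho_j\le\rho_t+\sum_{i=t}^{j-1}\iota_i$ we get $\nu\le\lambda_j$ and $\nu/\rho_j\le\lambda_j/\rho_t$, with $0/0=0$. Because $q_j\perp M_j$, the vector $\proj_{M_j}h_j$ is a multiple of $\proj_{M_j}e_1$. Hence $\|\proj_Vh_j\|^2\le\lambda_j/\rho_t$.

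Write $\|\proj_Vv_j\|^2=X+Y$, where $X$ is the squared component along $\proj_Ve_1$. If $\nu=0$, use any unit vector of $V$ instead. Given the past, $Y$ is chi-square with $2r-1$ degrees of freedom and independent of $X$. By \eqref{second}, $\Ex_jX\le1+d\lambda_j/\rho_t$. The description of $N_{t,j+1}$ above gives
\[
\lambda_{j+1}=\lambda_j-\frac{\nu X}{X+Y}\ge\frac{\lambda_jY}{X+Y}.
\]
Therefore $Z_j=d+\rho_t/\lambda_j$ satisfies $\Ex_j[Z_{j+1}\mid Y]\le(1+1/Y)Z_j$. For $r\ge2$ we have $\Ex(1/Y)=1/(2r-3)$, so
\[
\Ex_tZ_{t+\ell-1}\le(d+1)\prod_{r=2}^\ell\frac{2r-2}{2r-3}\le4d\sqrt w .
\]
In the last step, the event $Y\ge1$ is independent of the past and has probability greater than $0.3$. Conditionally on it, the mean of $Z_{t+\ell}$ is at most $8d\sqrt w$. Jensen's inequality gives $\Ex_t\lambda_{t+\ell}/\rho_t\ge0.3/(8d\sqrt w)$, which suffices.
\end{proof}

We now show that $\Ex\rho_t\le\mu$ for all $t$. For $w=1$, $\rho_t=0$. Otherwise, \eqref{gain} shows that $\mu+\Ex\rho_t$ grows by a factor of at most $1+\alpha$ per step, and $(1+\alpha)^{3w}\le2$. This proves the bound for $t\le3w$. If the bound holds at some $t\ge2\ell$, then the sum in Lemma~\ref{lem:forget} has mean at most $4\alpha w\mu\le\mu/(27d\sqrt w)$. So it also holds at $t+\ell$. Consequently $\Ex\iota_k\le4d\mu/n$ for all $k$.

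By \eqref{update}, $\sum_{j<k}\ip{q_j}{p_j}^2=1-\|q_k\|^2$. Since $q_0=e_1$, the Cauchy--Schwarz inequality gives
\[
\frac{1-\|q_k\|^2}2\le1-\ip{e_1}{q_k}\le\big(1-\|q_k\|^2\big)^{1/2}\Big(\sum_{j<k}\iota_j\Big)^{1/2}.
\]
Thus $1-\|q_k\|^2\le4\sum_{j<k}\iota_j$, and $\Ex\Delta_k\ge(1-16dk/(n\kappa))\Delta_0$.

For the first window in \eqref{window}, translate $f$ and $x_0$ by $\tau e_n$ and let $\tau\to\infty$, with the matrices $Q_k$ fixed. We claim that the iterates, translated back, converge almost surely to those of the translation-invariant method in the first $n-1$ coordinates. Suppose this holds up to time $k$. Then $x_k/\|x_k\|\to e_n$. By the dimension count in Lemma~\ref{lem:forget}, the limits of the spanning vectors span a space of dimension $\min\{2w,k+2\}$, which is the largest possible dimension of $\cS_k$. Hence $\cS_k$ converges to that space, and the next iterate converges as well. By bounded convergence, the estimate just proved holds in the limit with $n-1$ in place of $n$. Since $16/(n-1)<17/n$, one finite $\tau$ works for all $k\le N$. \qed

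\end{document}
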